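\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A shorter proof that the $(n^2-1)$-puzzle is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $(n^2-1)$-puzzle, labeled squares slide on an $n\times n$ board that has
one empty cell. Ratner and Warmuth proved that it is NP-complete to decide
whether one given configuration can be turned into another within a given number
of moves. Demaine and Rudoy found a simpler hardness proof, by reduction from the
rectilinear Steiner tree problem. We modify their reduction and give a much
shorter analysis. One direction follows because permutations of disjoint sets
commute, and the other because a square that leaves its cell and comes back is
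moved at least twice. The only outside result in the hardness proof is the strong
NP-hardness of the Steiner tree problem.
\end{abstract}

\section{Introduction}

The $(n^2-1)$-puzzle is the familiar 15 puzzle played on an $n\times n$ board. A
\emph{configuration} places $n^2-1$ distinctly labeled squares in distinct cells,
and the remaining cell is the \emph{hole}. A \emph{move} exchanges the hole with
a square next to it. We describe moves by the direction in which the hole
travels: $\mathsf R$, $\mathsf L$, $\mathsf U$ or $\mathsf D$, for right, left,
up or down.

\begin{problem}[$(n^2-1)$-puzzle]\label{prob:puzzle}
Given configurations $s$ and $t$ of an $n\times n$ board and an integer $k$,
decide whether some sequence of at most $k$ moves leads from $s$ to $t$.
\end{problem}

\begin{theorem}[Ratner and Warmuth \cite{RW}]\label{thm:main}
Problem~\ref{prob:puzzle} is NP-complete.
\end{theorem}

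Goldreich \cite{Gol} had earlier proved hardness when the board is an arbitrary
graph. For the square board, the original proof goes through a special form of
satisfiability. The simplest previous proof that we know is due to Demaine and
Rudoy \cite{DR}; Kiya, Okada, Ono and Otachi \cite{KOOO} later adapted it to
sequential token swapping. It starts from the following problem, and so does ours.

\begin{problem}[Rectilinear Steiner tree]\label{prob:steiner}
Given a finite nonempty set $P\subset\mathbb Z^2$ and an integer $l\ge0$, decide
whether $P$ has a \emph{Steiner tree} of length at most $l$. Here a Steiner tree
is a tree in the plane that contains $P$ and consists of finitely many horizontal
and vertical segments.
\end{problem}

Garey and Johnson \cite{GJ} proved Problem~\ref{prob:steiner} strongly NP-hard:
it remains NP-hard when $l$ and all coordinates are written in unary.

We take the plan of the reduction from \cite{DR}: magnify $P$, require a 3-cycle
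of squares near each point, and let the hole run along a tree and back. We make
three changes in carrying it out.
\begin{itemize}
\item In \cite{DR} the 3-cycles lie on the route of the hole. Each must therefore
be performed at the last exit from a $4\times4$ window, by a maneuver that
depends on where that exit is. Ours lie off the route, so one fixed sequence of
eight moves works at any visit.
\item The converse in \cite{DR} takes a shortest solution, splits the visited
cells into two classes, and shows by contradiction that the cells of one class
are entered twice. We count the moves of each square instead, as is customary in
pebble motion problems (see, e.g., \cite{Geft}). This gives the required
inequality at once, for every solution.
\item In place of Hanan's theorem \cite{Han} we use a weak form of it,
Lemma~\ref{lem:round}, which we prove by the standard device of rounding with a
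random shift.
\end{itemize}

\section{Reduction}

Let $(P,l)$ be an instance of Problem~\ref{prob:steiner}, translated so that
$(0,0)\in P$. Let $m$ be the largest of $l$ and the absolute values of the
coordinates in $P$, and put
\[
  c=6|P|, \qquad k=2cl+8|P|.
\]
The cells of the board are the integer points of $[-cm-2,\,cm+2]^2$, so
$n=2cm+5$. Configuration $s$ has the hole at $(0,0)$ and the squares in any
order. Configuration $t$ is obtained from $s$ by applying, for each $p\in P$, the
3-cycle of squares
\[
  \sigma_p:\quad cp+(2,1)\;\to\;cp+(1,2)\;\to\;cp+(2,2)\;\to\;cp+(2,1).
\]
Call a cell a \emph{street cell} if at least one of its coordinates is divisible
by $c$. Since $c>2$, the cycles $\sigma_p$ are pairwise disjoint and contain no
street cell.

\section{Polynomial time}

With the input in unary, $n$ and $k$ are polynomially bounded, so $(s,t,k)$ can
be written down in polynomial time.

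\section{Steiner tree $\to$ puzzle solution}

A \emph{lattice tree} is a tree whose vertices are integer points and whose edges
are unit segments.

\begin{lemma}\label{lem:round}
If $P$ has a Steiner tree of length $\lambda$, then $P$ is contained in a lattice
tree with at most $\lfloor\lambda\rfloor$ edges.
\end{lemma}

\begin{proof}
Regard the points of $P$, the bends and the branch points as vertices. For
$\theta\in[0,1)$, replace every coordinate $z$ of every vertex by
$\lfloor z+\theta\rfloor$. This fixes $P$ and keeps each edge horizontal or
vertical, possibly of length zero. The average of $\lfloor z+\theta\rfloor$ over
$\theta$ is $z$, and rounding preserves order, so the average new length of an
edge is its old length. Hence for some $\theta$ the new lengths sum to at most
$\lambda$. The new edges then form a connected union of at most
$\lfloor\lambda\rfloor$ unit lattice segments. Take a spanning tree of it.
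\end{proof}

Suppose that $P$ has a Steiner tree of length at most $l$. By the lemma, $P$ lies
in a lattice tree $T$ with at most $l$ edges. As $T$ contains the origin, it lies
in $[-m,m]^2$.

Grow $T$ from the origin one edge at a time, and build a sequence of moves $W$
along with it, starting from the empty sequence. When an edge $uv$ attaches a new
vertex $v$, choose a moment when the hole is at $cu$, and insert $c$ moves
straight to $cv$ and $c$ moves straight back. A sequence of moves followed by its
reversal has no net effect, so neither has $W$. Moreover, $W$ has at most $2cl$
moves, uses only street cells, and visits $cp$ for every $p\in P$.

Now, for each $p\in P$, insert the eight moves
$\mathsf{RU}\;\mathsf{RULD}\;\mathsf{DL}$ at any one visit of $W$ to $cp$. Their
net effect is exactly $\sigma_p$, as the following display shows ($\square$ is
the hole, which starts at $cp$).
\[
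\begin{array}{|ccc|}\hline
\cdot & B & C\\ \cdot & y & A\\ \square & x & \cdot\\ \hline
\end{array}
\;\xrightarrow{\ \mathsf{RU}\ }\;
\begin{array}{|ccc|}\hline
\cdot & B & C\\ \cdot & \square & A\\ x & y & \cdot\\ \hline
\end{array}
\;\xrightarrow{\ \mathsf{RULD}\ }\;
\begin{array}{|ccc|}\hline
\cdot & A & B\\ \cdot & \square & C\\ x & y & \cdot\\ \hline
\end{array}
\;\xrightarrow{\ \mathsf{DL}\ }\;
\begin{array}{|ccc|}\hline
\cdot & A & B\\ \cdot & y & C\\ \square & x & \cdot\\ \hline
\end{array}
\]
Each move of $W$ exchanges the contents of two street cells, and so commutes with
every $\sigma_p$. The enlarged sequence therefore has the same effect as $W$
followed by all the $\sigma_p$. It turns $s$ into $t$ in at most $2cl+8|P|=k$
moves.

\section{Puzzle solution $\to$ Steiner tree}

Take any sequence of at most $k$ moves from $s$ to $t$, and let $M$ be the number
of distinct squares that it moves. All but $3|P|$ of these end where they began,
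and so are moved at least twice. Thus $2M-3|P|\le k$, which gives
\[
  M\;\le\;cl+\tfrac{11}{2}|P|\;<\;c(l+1).
\]

Whenever the hole steps into a cell where it has never been, draw that step as a
unit edge. These edges form a tree on the visited cells. Each such step moves a
square for the first time, so the tree has at most $M$ edges. It contains
$cp+(2,2)$ for every $p\in P$, because the square in that cell has to move.
Translating the tree by $(-2,-2)$ and shrinking it by the factor $c$ gives a
Steiner tree for $P$ of length at most $M/c<l+1$. By Lemma~\ref{lem:round}, $P$
has a Steiner tree of length at most $l$.

\section{Conclusion}

The instances $(P,l)$ and $(s,t,k)$ have the same answer, so
Problem~\ref{prob:puzzle} is NP-hard. Membership in NP is standard. Kornhauser,
Miller and Spirakis \cite{KMS} proved that, for labeled pebbles sliding on any
$N$-vertex graph, a reachable configuration can be reached in $O(N^3)$ moves.
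With $N=n^2$, a shortest solution is thus a certificate of polynomial size. This
completes the proof of Theorem~\ref{thm:main}.

Both this proof and that of \cite{DR} start from a problem that already lives in
the plane. Is there a comparably short reduction directly from a non-geometric
problem, such as vertex cover?

\end{document}
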